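# Learning Coefficient of Vandermonde Matrix-Type Singularities without Blow-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning coefficient of a singular statistical model is a real log canonical threshold. Using recursive and rational blow-ups, Aoyagi (2019) gave its value for Vandermonde matrix-type singularities with at most four hidden units. We prove this result by a short volume estimate. A convexity inequality makes all hidden units comparable in size, and an average over their rescalings reduces the problem to a product of two matrices. The four published lists of candidate values then collapse to one formula. With one input, one output, and four hidden units, the published list needs a correction, and we prove the correct value there as well.

**Keywords:** learning coefficient; log canonical threshold; Vandermonde matrix-type singularities; volume estimate

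## 1. Introduction

In Bayesian estimation, the learning coefficient $\lambda$ controls the leading terms of the generalization error and the free energy [1]. It is also the input required by the singular Bayesian information criterion [2]. For three-layered neural networks and mixture models, its computation leads to Vandermonde matrix-type singularities. These depend on the numbers $N$, $H$, $M$ of input, hidden, and output units, and on a positive integer $Q$.

Aoyagi and Watanabe [3] settled the linear case, reduced rank regression. Aoyagi [4] settled the Vandermonde case with $N=1$, and upper bounds for general $N$ appear in [5–7]. The main result of [8], its Theorem 6, gives exact values for $H\le4$ and all $M,N,Q$. Its proof follows a branching sequence of blow-ups, of which the appendix of [8] displays the first stages. We know of no earlier proof by another method.

Our proof needs no charts or resolution of singularities, and it uses no result of [3–8]. Beyond elementary analysis, its only input is the classical Jacobian of the singular value decomposition. We prove Theorem 6 of [8] exactly as printed whenever $(H,M,N)\ne(4,1,1)$. For that triple the printed statement is false, because an index condition is missing, and we prove the corrected statement.

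Several ingredients have precedents.

- The singular value computation in Lemma 2(1),(2) is the one in Treisman's proof [9, Proposition 4.6] of the formula in [3]. We repeat it because we also need a weighted version.
- Estimating a concentration probability by Fourier transformation and convexity goes back to Esseen [10] and Halász [11].
- Upper bounds for $\lambda$ by scaling are standard; compare [5–7].
- The ordering in Appendix A.3 is the Leja ordering of Newton interpolation.

The contribution here is the matching lower bound for $\lambda$, obtained from Theorems 1 and 2.

Section 2 relates thresholds to volumes. Section 3 proves the estimates, Section 4 states the results, and Section 5 concludes. Appendix A deduces the results from the estimates.

## 2. Log Canonical Threshold

All norms of vectors, matrices, and tensors are Euclidean. Positive constants $c,C$ may depend on $H,M,N,Q$ and on a fixed neighborhood or radius. Throughout, $0<\varepsilon<1/4$, and $X\lesssim Y$ means $X\le C(\log(1/\varepsilon))^{C}\,Y$.

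**Definition 1.** For a real analytic function $f\not\equiv0$ with $f(0)=0$, put
$$\lambda_0(f)=\sup\{z\ge0:\ |f|^{-z}\text{ is integrable near }0\}.$$
Equivalently, $-\lambda_0(f)$ is the largest pole of $\int_U|f|^z\,dw$ for a small neighborhood $U$ of $0$ [1].

**Lemma 1.** *Let $G\not\equiv0$ be a polynomial map with $G(0)=0$, and let $V_U(\varepsilon)=\operatorname{vol}\{w\in U:\|G(w)\|\le\varepsilon\}$ for bounded neighborhoods $U$ of $0$.*

1. *If $V_U(\varepsilon)\lesssim\varepsilon^L$ for one $U$, then $2\lambda_0(\|G\|^2)\ge L$.*
2. *If $V_U(\varepsilon)\ge c\varepsilon^L$ for each $U$ and small $\varepsilon$, then $2\lambda_0(\|G\|^2)\le L$.*

**Proof.** For $z>0$,
$$\varepsilon^{-z}V_U(\varepsilon)\le\int_U\|G\|^{-z}dw\le\operatorname{vol}U+\sum_{j\ge0}2^{(j+1)z}V_U(2^{-j}).\qquad\square$$

## 3. Main Theorems

In this section $H$ is arbitrary. Let $A$ have columns $a_1,\dots,a_H\in\mathbb R^M$, and let $B$ have rows $b_1,\dots,b_H\in\mathbb R^N$. Put
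$$F_n(A,B)=\sum_{i=1}^H a_i\otimes b_i^{\otimes(nQ+1)},\qquad\text{so that }F_0=AB.$$
Let $h=\min\{H,N\}$, and let $\sigma_1\ge\dots\ge\sigma_h$ be the singular values of $B$. With $g(r)=rM+(H-r)(N-r)$ and $p_k=H+N+1-2k$, define
$$\rho=\min_{r=0,\dots,h}g(r)=\sum_{k=1}^h\min\{M,p_k\}.\tag{1}$$
The two expressions agree because $p_k$ is decreasing and $\sum_{k=r+1}^hp_k=(H-r)(N-r)$.

**Lemma 2.** *Fix $R>0$, and let $\Omega_R(\eta)=\{(A,B):\|A\|,\|B\|\le R,\ \|AB\|\le\eta\}$.*

1. *If $0<\eta\le1$, then $\operatorname{vol}\Omega_R(\eta)\ge c\eta^\rho$.*
2. *If $\eta\ge\varepsilon$, then $\operatorname{vol}\Omega_R(\eta)\lesssim\eta^\rho$.*
3. *If $\eta\ge\varepsilon$, $H=4$, and $N\ge\max\{M,2\}$, then $\int_{\Omega_R(\eta)}\sigma_2^{-1}\,dA\,dB\lesssim\eta^\rho$.*

**Proof.** For fixed $B$, an orthogonal change of $A$ turns $\|AB\|^2$ into $\sum_{k\le h}\sigma_k^2\|a_k\|^2$. The admissible matrices $A$ therefore have volume comparable to $\prod_k\min\{1,\eta/\sigma_k\}^M$.

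The map $B\mapsto(\sigma_k)$ carries Lebesgue measure to a constant multiple of
$$\prod_k\sigma_k^{|H-N|}\prod_{j<k}(\sigma_j^2-\sigma_k^2)\,d\sigma$$
[12, Section 3.2]. This density is at most $\prod_k\sigma_k^{p_k-1}$. It is comparable to that product where $\sigma_{k+1}\le\sigma_k/2$ for all $k<h$.

For part 1, let $\theta_k=1$ if $p_k\ge M$, and $\theta_k=\eta$ otherwise. Restrict to $4^{-k}R\theta_k\le\sigma_k\le2\cdot4^{-k}R\theta_k$. The $k$th variable contributes at least $c\eta^{\min\{M,p_k\}}$.

For part 2, drop the ordering of the $\sigma_k$. Each factor is then bounded by the following estimate, in which $p\ge1$ and $m=\min\{M,p\}$:
$$\int_0^R\min\{1,\eta/\sigma\}^M\sigma^{p-1}d\sigma\le\varepsilon^p+\eta^m\int_\varepsilon^{R+1}\sigma^{p-m-1}d\sigma\lesssim\eta^m.\tag{2}$$

In part 3, the weight replaces $p_2=N+1$ by $N$. Since $N\ge M$, the exponent in (2) is still $M$. $\square$

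Call $(A,B)$ *balanced* if:

- $\|a_i\|\le1$ and $1/2\le\|b_i\|\le1$ for every $i$;
- $\|a_i\|\ge1/2$ for every $i$ when $H$ is even, and for at least one $i$ when $H$ is odd.

Let $E(\eta,\delta)$ be the set of balanced pairs with $\|F_0\|\le\eta$ and $\|F_1\|\le\delta$.

**Theorem 1** (Reduction to equal scales). *Let $U=\{\|a_i\|,\|b_i\|\le1/2\text{ for all }i\}$. Then*
$$\operatorname{vol}\Big\{(A,B)\in U:\|(F_0,F_1)\|\le\frac\varepsilon2\Big\}\lesssim\varepsilon^{HM}+\varepsilon^{HN}+\sup_{\varepsilon\le s,t\le1}s^{HM}t^{HN}\operatorname{vol}E\Big(\frac{\varepsilon}{st},\frac{\varepsilon}{st^{Q+1}}\Big).$$

**Proof.** In any Euclidean space, let $T$ be the convolution square of the indicator of the ball of radius $1/2$, normalized by $T(0)=1$. Then $0\le T\le1$, $T$ vanishes outside the unit ball, and $T\ge c$ on the ball of radius $1/2$. Its Fourier transform is non-negative and integrable. In particular, $T(x)=\int e^{\sqrt{-1}\langle\xi,x\rangle}d\mu(\xi)$ for a probability measure $\mu$.

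Write $\phi(a,b)=\varepsilon^{-1}(a\otimes b,\ a\otimes b^{\otimes(Q+1)})$. Let $S_0$ be the product of the unit balls of $\mathbb R^M$ and $\mathbb R^N$. For $S=X\times Y\subset S_0$, Fubini's theorem gives
$$Z(S):=\int_{S^H}T\Big(\sum_i\phi(a_i,b_i)\Big)\prod_iT(a_i)\,dA\,dB=\int f_S^{\,H}\,d\mu,$$
where
$$f_S(\xi)=\int_Y\int_Xe^{\sqrt{-1}\langle\xi,\phi(a,b)\rangle}T(a)\,da\,db.$$
Since $\phi$ is linear in $a$, the function $f_S$ is real when $X=-X$. It is non-negative when $X$ is the whole unit ball, because the inner integral is then a value of the Fourier transform of $T$.

A unit ball splits into the shells $\{t/2<\|x\|\le t\}$, for $t=2^{-j}\in[\varepsilon,1]$, and a core of radius less than $\varepsilon$. Split both factors of $S_0$ in this way if $H$ is even, and only the second factor if $H$ is odd. This gives sets $S_1,\dots,S_J$ with $J\lesssim1$, and in both cases $|f_{S_j}|^H=f_{S_j}^H$. By convexity, the volume in the statement is at most
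$$CZ(S_0)=C\int\Big(\sum_{j=1}^Jf_{S_j}\Big)^Hd\mu\le CJ^{H-1}\sum_{j=1}^JZ(S_j).$$

Subdivide each $S_j^H$ according to the shell or core containing the longest $a_i$. If that piece, or the piece containing all the $b_i$, is a core, the contribution to $Z(S_j)$ is at most $C(\varepsilon^{HM}+\varepsilon^{HN})$. Otherwise the two pieces are shells, of outer radii $s$ and $t$. Wherever the integrand is non-zero, $(A/s,B/t)$ then lies in $E(\varepsilon/(st),\varepsilon/(st^{Q+1}))$. The integrand is at most $1$, and the Jacobian is $s^{HM}t^{HN}$. $\square$

**Theorem 2** (Averaging over rescalings). *For $\eta\ge\varepsilon$ and $\delta>0$,*
$$\operatorname{vol}E(\eta,\delta)\lesssim\eta^\rho\delta^y\qquad(0\le y\le1).$$
*If $H=4$ and $N\ge\max\{M,2\}$, this holds for $0\le y\le2$.*

**Proof.** By taking geometric means, it suffices to treat integer $y$. For $u\in[1,2]^H$, let $\tau_u$ replace each $(a_i,b_i)$ by $(u_i^{-1/Q}a_i,\ u_i^{1/Q}b_i)$. Then
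$$F_0\circ\tau_u=F_0,\qquad F_1\circ\tau_u=\sum_iu_iw_i,\qquad w_i=a_i\otimes b_i^{\otimes(Q+1)}.$$
The Jacobian of $\tau_u$ is bounded, so averaging over $u$ gives
$$\operatorname{vol}E(\eta,\delta)\le C\int P\,dA\,dB,\qquad P(A,B)=\operatorname{vol}\{u\in[1,2]^H:\tau_u(A,B)\in E(\eta,\delta)\}.$$

Suppose $P(A,B)>0$. Then $(A,B)\in\Omega_{2H}(\eta)$, and $\|w_i\|\ge c$ for some $i$. We have $P\le1$, and integrating first in this $u_i$ gives $P\le C\delta$. Lemma 2(2) now proves the cases $y=0,1$.

Under the additional hypothesis, $H$ is even, so $\|w_i\|\ge c$ for all $i$. We may assume $\sigma_2>0$. Let $b_j$ be a row farthest from the line $\mathbb Rb_1$. Projecting all rows onto that line gives a matrix of rank one, so the distance from $b_j$ to the line is at least $\sigma_2/2$. Since $\|b_j\|\le1$, we get $\sin\angle(b_1,b_j)\ge\sigma_2/2$. Moreover,
$$|\cos\angle(w_1,w_j)|=|\cos\angle(a_1,a_j)|\,|\cos\angle(b_1,b_j)|^{Q+1}\le|\cos\angle(b_1,b_j)|.$$
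Thus $w_1$ and $w_j$ span a parallelogram of area at least $c\sigma_2$. Integrating first in $(u_1,u_j)$ gives $P\le C\delta^2/\sigma_2$. Lemma 2(3) proves the case $y=2$. $\square$

## 4. Main Results

### 4.1. Three-Layered Neural Network

Consider the network $z\mapsto\sum_{i=1}^Ha_i\tanh\langle b_i,z\rangle$. Up to non-zero constants, its Taylor coefficients of odd degree are the tensors $F_n$ with $Q=2$. This is how the singularities below arise when the true regression function is zero. See [8, Section 4] for other true distributions and for normal mixtures, where $Q=1$.

### 4.2. Vandermonde Matrix-Type Singularities

**Definition 2** ([8]). Let $B^{(Q)}_{H,N}$ be the matrix with columns $(b_1^I,\dots,b_H^I)^t$, where $I$ runs over the multi-indices with $|I|=nQ+1$ and $0\le n\le H-1$. Put
$$\lambda=\lambda_0\big(\|AB^{(Q)}_{H,N}\|^2\big).$$

**Theorem 3.** *Let $H\le4$, let $M,N,Q$ be positive integers, and let $\rho$ be as in (1). Then*
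$$2\lambda=L:=\min\Big\{HM,\ \frac{HN+Q\rho}{Q+1}\Big\},$$
*except that $2\lambda=7/3$ when $(H,M,N,Q)=(4,1,1,1)$.*

In the form used in [8], the result reads as follows.

**Theorem 4** ([8, Theorem 6], with an index condition added). *For $H\le4$, the value $\lambda$ is the least of the following numbers.*

*(a) For $0\le\beta\le H$:*
$$\frac{\beta N+(H-\beta)M}{2}.$$

*(b) For $1\le\alpha<\beta\le H$ with $\beta-\alpha\le N$:*
$$\frac{\beta N+(H-\beta)M+Q\big(\alpha(N+\alpha-\beta)+(H-\alpha)M\big)}{2(Q+1)}.$$

*(c) When $H=3$:*
$$\frac{3N+Q(3N-3+3M)}{2(2Q+1)}.$$

*(d) When $H=4$:*
$$\frac{4N+Q(\alpha N-\alpha-1+(8-\alpha)M)}{2(2Q+1)}\ \ (\alpha=2,3,4),\qquad\frac{4N+Q(5N-5+3M)}{2(2Q+1)},$$
$$\frac{3N+M+Q(\alpha N-\alpha+(8-\alpha)M)}{2(2Q+1)}\ \ (\alpha=2,3),\qquad\frac{4N+Q(6N-6+6M)}{2(3Q+1)}.$$

*If $(H,M,N)\ne(4,1,1)$, the condition $\beta-\alpha\le N$ can be omitted.*

Both theorems are proved in Appendix A.

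**Remark 1.** The list in [8] does not have the condition $\beta-\alpha\le N$. For $(H,M,N)=(4,1,1)$, its entry with $\beta=4$ and $\alpha=2$ equals $2/(Q+1)$. This is smaller than the true value, which is $7/6$ for $Q=1$ and $(Q+4)/(2Q+2)$ for $Q\ge2$. These true values agree with the formula for $N=1$ from [4], which is quoted in [8] directly after Theorem 6.

## 5. Conclusions

For at most four hidden units, the learning coefficient is determined by the reduced rank regression exponent $\rho$, with one exceptional quadruple. The reason is that $L$ exceeds $\rho$ by at most two, and rescaling one or two hidden units supplies that difference.

For arbitrary $H$, the same proof gives $2\lambda\le L$, with equality whenever $L\le\rho+1$, and in particular whenever $Q\ge HN$. We do not determine $\lambda$ in the remaining cases with $H\ge5$.

## Appendix A

The entries of $G=(F_0,\dots,F_{H-1})$ are those of $AB^{(Q)}_{H,N}$, with repetitions. The two norms are therefore comparable, and we apply Lemma 1 to $G$. By (1), $\rho\le\min\{HM,HN\}$, so
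$$\rho\le L\le\min\{HM,HN\}.\tag{A1}$$
Write $D=N-M$. Sections A.1–A.3 prove Theorem 3, and Section A.4 is the arithmetic that converts it into Theorem 4.

### A.1. The Upper Bound

Let $U$ contain $\{\|A\|,\|B\|\le R\}$. Taking $\|A\|\le c\varepsilon$ shows that $V_U(\varepsilon)\ge c\varepsilon^{HM}$.

If $t\le1$ and $(A,B)\in\Omega_R(t^Q)$, then $\|G(A,tB)\|\le Ct^{Q+1}$. Lemma 2(1) thus gives $V_U(Ct^{Q+1})\ge ct^{HN+Q\rho}$. Together these estimates yield $2\lambda\le L$.

### A.2. The Lower Bound

If $H=1$, then $\rho=\min\{M,N\}=L$, and Lemma 2(2) suffices. Now let $2\le H\le4$ and $(H,M,N,Q)\ne(4,1,1,1)$. Put $y=L-\rho\ge0$, and let $r$ attain the minimum in (1). Then
$$y\le HM-\rho=(H-r)(r-D),\qquad(Q+1)y\le HN-\rho=r(H+D-r).\tag{A2}$$

We check that Theorem 2 allows this $y$. If $y>0$, the two products in (A2) have positive integer factors, whose sums are $H-D$ and $H+D$.

- If $y>2$, the products are at least $3$ and $5$. The sums are then at least $4$ and $5$, contradicting $2H\le8$.
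- If $1<y\le2$, the products are at least $2$ and $3$, so the sums are at least $3$ and $4$. Hence $H=4$ and $N\ge M$. Also $N\ge2$: otherwise $M=N=\rho=1$, and $(Q+1)y\le3$ forces the excluded value $Q=1$.

By Theorem 2 and (A2), for $\varepsilon\le s,t\le1$,
$$s^{HM}t^{HN}\operatorname{vol}E\Big(\frac{\varepsilon}{st},\frac{\varepsilon}{st^{Q+1}}\Big)\lesssim\varepsilon^{L}\,s^{HM-\rho-y}\,t^{HN-\rho-(Q+1)y}\le\varepsilon^L.$$
Theorem 1 and (A1) give $V_U(\varepsilon/2)\lesssim\varepsilon^L$. Hence $2\lambda\ge L$.

### A.3. The Case $(H,M,N,Q)=(4,1,1,1)$

Here $F_n=\sum_{i=1}^4a_ib_i^{n+1}$ for $0\le n\le3$.

Fix $B\in[-t,t]^4$ with $t$ small. Choose orthonormal coordinates $z_1,\dots,z_4$ for $A$ such that $F_0$ depends only on $z_1$, and $F_1$ only on $z_1,z_2$. For bounded $A$, the conditions $|z_1|\le t^2$ and $|z_2|\le t$ imply $\|G\|\le Ct^3$. Thus $V_U(Ct^3)\ge ct^7$ for every $U$, and $2\lambda\le7/3$.

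For the converse, take $U=[-1,1]^8$ and put
$$\pi_k(x)=x\prod_{j<k}(x-b_j),\qquad d_k=|\pi_k(b_k)|\qquad(k=1,2,3).$$
At the cost of a factor $4!$, order the units successively so that $|\pi_k(b_i)|\le d_k$ for $i\ge k$. If $\|G\|\le\varepsilon$, then $|\sum_{i\ge k}a_i\pi_k(b_i)|\le C\varepsilon$ for $k=1,2,3$. This system is triangular, so the admissible $A$ have volume at most $C\prod_{k=1}^3\min\{1,\varepsilon/d_k\}$.

The point $b_4$ lies within $d_3^{1/3}$ of a root of $\pi_3$, and $|b_3|\le d_1$. Integrate in $b_4$ and then in $b_3$, using
$$d_3^{1/3}\min\{1,\varepsilon/d_3\}\le\varepsilon^{1/3},\qquad d_1\min\{1,\varepsilon/d_1\}\le\varepsilon.$$
Two applications of (2) then give
$$V_U(\varepsilon)\le C\varepsilon^{4/3}\int_{[-1,1]^2}\min\Big\{1,\frac{\varepsilon}{|b_2(b_2-b_1)|}\Big\}\,db_1\,db_2\lesssim\varepsilon^{7/3}.$$
This completes the proof of Theorem 3. $\square$

### A.4. Proof of Theorem 4

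Put $e(\beta,r)=\beta D+Q(\beta-r)(D-r)$. Then
$$\ell:=L-HM=\min\Big\{0,\ \min_{0\le r\le h}\frac{e(H,r)}{Q+1}\Big\}.\tag{A3}$$
Replace each listed number $x$ by $2x-HM$. Family (a) becomes $\beta D$, and family (b) becomes $e(\beta,r)/(Q+1)$ with $r=\beta-\alpha$. The numbers in (c) and (d) become, in order,
$$\frac{e(3,1)+Q(D-1)}{2Q+1},\qquad\frac{e(4,2)+Q(\alpha-2)(D-1)+Q}{2Q+1},\qquad\frac{e(4,1)+2Q(D-1)}{2Q+1},$$
$$\frac{e(3,1)+Q(\alpha-2)(D-1)}{2Q+1},\qquad\frac{e(4,1)+2Q\cdot\frac32(D-1)}{3Q+1}.$$

Suppose first that $(H,M,N)\ne(4,1,1)$. In (A3), the terms with $r=0$ or $r=H$ are at least $\min\{0,HD\}$, which belongs to (a). The other terms belong to (b) and satisfy $r\le N$. So some listed number is at most $\ell$. It remains to show that every listed number is at least $\ell$, even without the condition $r\le N$.

For (a), we have $\beta D\ge\min\{0,HD\}\ge\ell$.

For (b), note that $g(r)-g(N)=(r-N)(M+r-H)\ge0$ for $N<r\le H$, because $M+N+1\ge H$. Since $e(H,r)=HD+Q(g(r)-HM)$, it follows that $e(H,r)\ge(Q+1)\ell$ for all $0\le r\le H$. Also $e(r,r)=rD\ge\ell\ge(Q+1)\ell$. As $e$ is affine in $\beta$,
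$$e(\beta,r)\ge(Q+1)\ell\qquad(0\le r\le\beta\le H).\tag{A4}$$

For (c) and (d), where $H\in\{3,4\}$, it suffices to combine (A4) with
$$j(D-1)\ge\ell\qquad\text{for real }0\le j\le H-2.$$
This inequality is clear if $D\ge1$. If $D\le-1$, then $j(D-1)\ge(H-2)(D-1)\ge HD\ge\ell$. If $D=0$, then (A4) with $(\beta,r)=(H,2)$ gives $\ell\le-2(H-2)Q/(Q+1)\le-j$.

Finally, let $(H,M,N)=(4,1,1)$. Then $D=0$, and only $r=1$ is allowed in (b). The least transformed number is
$$\min\Big\{-\frac{3Q}{Q+1},\ -\frac{5Q}{2Q+1},\ -\frac{6Q}{3Q+1}\Big\}.$$
This equals $-5/3$ for $Q=1$ and $-3Q/(Q+1)$ for $Q\ge2$. Adding $HM=4$ gives the values of $2\lambda$ in Theorem 3. $\square$
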